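# Exact Risk of Ridge Autoregression from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of ridge regression is known exactly when features and samples grow in proportion, and these formulas underlie much of the theory of double descent. They do not cover the simplest sequence model, a linear autoregression trained on one trajectory, where every label is also an input of later samples. We determine its risk. The data may be any stationary Gaussian process, or linear process with independent sub-Gaussian innovations, whose matrix spectral density is bounded and Lipschitz. The number of channels tends to infinity, the number of lags is arbitrary, and the model may be misspecified. The risk is an integral over frequency, determined by one fixed-point equation. For long windows, this becomes a separate Marchenko–Pastur equation at each frequency. The answer differs from the independent-sample theory at leading order. For independent Gaussian channels with a common spectrum and $\gamma>1$ features per sample, the minimum-norm interpolator has $\gamma/(\gamma-1)$ times the risk of predicting zero, however predictable the series is.

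## 1. Introduction

Sequence models are trained by sliding a window along the data and predicting the next value. The number of parameters is often comparable to the length of the record. Intuition for this regime comes largely from linear regression with independent samples, where the risk is known exactly on both sides of the interpolation threshold [1, 2].

Training on one trajectory breaks that theory in two ways. The windows overlap and are correlated, so the design is a block Hankel matrix. The regression noise also feeds back into the design, since each label reappears as a covariate. The literature on learning dynamical systems handles both effects, but it gives bounds up to constants or expansions in fixed dimension. To our knowledge, the exact risk in the proportional regime has remained open, even for $x_t=ax_{t-1}+\xi_t$ in $\mathbb R^n$.

**Summary of Contributions.** Theorem 1 gives the mean and every quadratic error of the ridge estimator, including its forecast risk and parameter error. It is uniform in the number of lags and needs no independence or commutativity across channels. Corollary 1 reduces the risk for long windows to scalar equations, one per frequency. Corollary 2 shows that interpolation learns nothing from temporal structure shared by all channels. Section 5 solves the first-order model in closed form.

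**Prior Work.** Lewis and Reinsel [3] obtained the first-order prediction error of vector autoregression in fixed dimension, and Nicholls and Pope [4] its first-order bias. Finite-sample bounds from one trajectory appear in [5, 6, 7].

Exact ridge asymptotics with dependent samples are given by Atanasov, Zavatone-Veth and Pehlevan [8], Moniri and Hassani [9], and Lahiry and Tieplova [10]. In those models the regression noise does not enter the design.

The closest random matrix results describe spectra. Liu, Aue and Paul [11] treat linear processes with commuting coefficients. Loubaton [12] and Loubaton and Mestre [13] treat block Hankel matrices with independent channels. Our equation (3) extends equations of that type. The spectrum of the design alone does not determine the risk, because the labels depend on the design.

Sahraee-Ardakan et al. [14] split ridge deconvolution exactly into one problem per frequency. We use an approximate form of this reduction. We also use linear pencils, as in [15], and the integration-by-parts and Poincaré method of Haagerup and Thorbjørnsen [16]. That the right small parameter is the norm of the covariance of the entries is an insight of Bandeira, Boedihardjo and van Handel [17].

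**Notation.** An integral $\int$ is the average over $\omega\in\mathbb R/2\pi\mathbb Z$, and $|\omega-\nu|$ is distance on this circle. We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\tau[U]=\operatorname{tr}(U)/n$. The space of real, even, continuous functions with the supremum norm is $\mathcal C$. Error terms $O(\cdot)$ are in operator norm and uniform in $\omega$.

## 2. Problem Formulation

Let $(x_t)$ be a centered stationary process in $\mathbb R^n$ with spectral density $S$, so that
$$\mathbb E\,x_tx_s^\top=\int e^{i(t-s)\omega}S(\omega).$$
We observe $x_{1-k},\dots,x_T$. Stack $z_t=(x_{t-1},\dots,x_{t-k})\in\mathbb R^{kn}$ and $w_t=(x_t,z_t)$. The ridge forecaster is
$$\hat A=\arg\min_A\ \frac1T\sum_{t=1}^T\|x_t-Az_t\|^2+\lambda\|A\|_F^2 .$$

Put $\hat B=[I,-\hat A]^\top$. For a deterministic real symmetric $\Theta$, define
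$$R(\Theta)=\tau[\hat B^\top\Theta\hat B].$$
With $\Sigma=\mathbb E\,w_0w_0^\top$, the quantity $R=R(\Sigma)$ is the forecast risk per channel on an independent copy of the process. The choice $\Theta=[A_*^\top,I]^\top[A_*^\top,I]$ gives the parameter error $\|\hat A-A_*\|_F^2/n$.

Split the identity of size $(k+1)n$ into column blocks $[P_0,P_1]$ of widths $n$ and $kn$. Set
$$W=T^{-1/2}[w_1,\dots,w_T],\qquad Y=P_0^\top W,\qquad Z=P_1^\top W .$$
For positive definite $H$, define
$$Q(H)=P_1(P_1^\top HP_1)^{-1}P_1^\top,\qquad B(H)=(I-Q(H)H)P_0,\qquad V(H)=B(H)^\top HB(H). \tag{1}$$
If $H$ is the covariance of a window, then $B(H)=[I,-A]^\top$, where $A$ is the best linear predictor of its first block from the rest. In particular, $\hat B=B(\lambda I+WW^\top)$.

## 3. Main Result

### 3.1 Large System Limit

We let $n\to\infty$. The lag $k$, the length $T$ and the density $S$ may depend on $n$ arbitrarily, subject to the following conditions for a fixed $L\ge1$.

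- **(A1)** $\|S(\omega)\|\le L$ and $\|S(\omega)-S(\nu)\|\le L|\omega-\nu|$.
- **(A2)** $\gamma:=kn/T\le L$ and $1/L\le\lambda\le L$.

We also assume one of the following.

- **(G)** The process is Gaussian.
- **(SG)** $x_t=\sum_j\Psi_j\xi_{t-j}$ with $\sum_j\|\Psi_j\|^2<\infty$. All entries of all $\xi_t$ are independent, with mean zero, variance one and sub-Gaussian norm at most $L$.

Constants $C$ depend only on $L$ unless stated otherwise. The assumptions cover uniformly stable linear systems with bounded coefficients, whether fully or partially observed.

### 3.2 Asymptotics of the Ridge Forecaster

Let $e(\omega)=(1,e^{-i\omega},\dots,e^{-ik\omega})^\top$ and $M=ee^*\otimes S$. Then $\mathbb E\,w_tw_s^\top=\int e^{i(t-s)\omega}M(\omega)$. For $u\in\mathcal C$ and real symmetric $U$, define
$$\Sigma[u]=\int uM,\qquad \delta[U](\omega)=\frac1T\operatorname{tr}\big(UM(\omega)\big).$$
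Both maps preserve order, $\Sigma[u]$ is real symmetric, and $\delta[U]\in\mathcal C$. Parseval's identity and the bound $\operatorname{tr}M\le(k+1)nL$ give
$$\|\Sigma[u]\|\le L\|u\|_\infty,\qquad \|\delta[U]\|_\infty\le2L^2\|U\|. \tag{2}$$

The limit is governed by a positive function $\beta\in\mathcal C$ solving
$$\beta=\frac1{1+\delta[\bar Q]},\qquad \bar Q=Q(\lambda I+\Sigma[\beta]). \tag{3}$$
Write $\bar B=B(\lambda I+\Sigma[\beta])=[I,-\bar A]^\top$. Define the residual spectrum $r$ and a linear operator $\mathcal K$ on $\mathcal C$ by
$$r(\omega)=\tau[\bar B^\top M(\omega)\bar B],\qquad \mathcal Ku=\beta^2\,\delta\big[\bar Q\,\Sigma[u]\,\bar Q\big].$$

**Theorem 1.** *Under (A1) and (A2), equation (3) has a unique positive solution in $\mathcal C$, and $I-\mathcal K$ is invertible. Put*
$$\eta_\Theta=(I-\mathcal K)^{-1}\big(\beta^2\delta[\bar Q\Theta\bar Q]\big),\qquad \bar R(\Theta)=\tau[\bar B^\top\Theta\bar B]+\int\eta_\Theta\,r .$$

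*(i) Under (G),*
$$\|\mathbb E\hat A-\bar A\|\le Cn^{-1/2},\qquad \mathbb E\,|R(\Theta)-\bar R(\Theta)|\le C\|\Theta\|\,n^{-1/4}.$$

*(ii) Under (SG), $R(\Theta)-\bar R(\Theta)\to0$ in probability whenever $\|\Theta\|$ stays bounded.*

*In particular, the forecast risk is asymptotically*
$$\bar R=\int m\,r,\qquad\text{where } m=1+\mathcal Km . \tag{4}$$

**Remark 1.** The mean forecaster $\bar A$ is the best predictor of order $k$ for the spectral density $\lambda I+\beta S$. The function $m\ge1$ is the factor by which overfitting inflates the error at each frequency. For independent windows, the known formulas have the same form with constant $\beta$ and $m$. On one trajectory $\beta$ can vary with frequency, which distorts the learned dynamics.

**Corollary 1 (Long windows).** *Assume (A1), (A2) and (G). For each $\omega$, let $\kappa(\omega)>0$ solve*
$$1=\frac\lambda\kappa+\gamma\,\tau\big[S(S+\kappa I)^{-1}\big]. \tag{5}$$
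*Let $A_1,\dots,A_k$ be the coefficients of the best predictor of order $k$ for the density $I+S/\kappa$, and put $A(\omega)=\sum_jA_je^{-ij\omega}$. Then*
$$\mathbb E\left|R-\int\frac{\tau\big[(I-A)S(I-A)^*\big]}{1-\gamma\,\tau\big[S^2(S+\kappa I)^{-2}\big]}\right|\le C\big(n^{-1/4}+k^{-1/2}\big). \tag{6}$$

**Remark 2.** Suppose $S\succeq I/L$, and let $\lambda\downarrow0$ in the integral in (6).

- If $\gamma<1$, then $\lambda/\kappa\to1-\gamma$. The integral tends to the optimal order-$k$ risk divided by $1-\gamma$, as for independent samples.
- If $\gamma>1$, the limiting $\kappa(\omega)$ is homogeneous of degree one in $S(\omega)$. Multiplying $S$ by a positive scalar function therefore leaves the limiting predictor unchanged.

The second effect is starkest for identically distributed independent channels, where it holds for every number of lags.

**Corollary 2 (Interpolation).** *Let the process be Gaussian with $S=gI$, for a fixed positive Lipschitz $g\in\mathcal C$. Suppose $kn/T\to\gamma_0\in(1,\infty)$ and $n/\log^3T\to\infty$. Then the minimum-norm interpolator $YZ^+$ has forecast risk*
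$$R\to\frac{\gamma_0}{\gamma_0-1}\int g\quad\text{in probability.}$$

Predicting zero has risk $\int g$. The second descent therefore never reaches the trivial forecast.

## 4. Proof

### 4.1 Proof Overview

We place the estimator and the optimal training objective inside the inverse of one matrix that is affine in the data. This treats labels and covariates together. Each $x_t$ occurs in at most $k+1$ columns of $W$, and $k/T=O(1/n)$. This yields a closed equation for the expected inverse, up to $O(1/n)$.

Fourier vectors nearly diagonalize the Toeplitz matrix in that equation, which gives (3). We then recover $R(\Theta)$ by differentiating the objective with respect to the penalty. Part (ii) is proved in Appendix A.

Throughout, we assume $\|\Theta\|\le1$ and write
$$D=\lambda I+\varepsilon\Theta,\qquad|\varepsilon|\le\lambda/2 .$$

### 4.2 Main Technical Lemmas

**Lemma 1 (Constrained least squares).** *With $Q,B,V$ as in (1),*
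$$\begin{bmatrix}H&P_0\\P_0^\top&0\end{bmatrix}^{-1}=\begin{bmatrix}Q&B\\B^\top&-V\end{bmatrix},$$
*and $V\preceq U^\top HU$ whenever $P_0^\top U=I$. The derivatives are*
$$\dot Q=-Q\dot HQ,\qquad\dot B=-Q\dot HB,\qquad\dot V=B^\top\dot HB .$$
*On the set $(\lambda/2)I\preceq H\preceq CI$, the three maps and their first two derivatives are bounded by a constant in operator norm.*

*Proof.* The definitions give
$$P_0^\top Q=0,\qquad P_0^\top B=I,\qquad P_1^\top HQ=P_1^\top,\qquad P_1^\top HB=0.$$
Multiplying out verifies the inverse, and differentiating the inverse gives the derivatives.

If $P_0^\top U=I$, then $U=B+P_1U'$ for some $U'$, and $U^\top HU=V+U'^\top P_1^\top HP_1U'$. Taking $U=P_0$ gives $(\lambda/2)B^\top B\preceq V\preceq P_0^\top HP_0$. Together with $\|Q\|\le2/\lambda$, this proves the bounds. ∎

**Lemma 2 (Fixed point).** *The map*
$$\mathcal F_\varepsilon(u)=-\log\big(1+\delta[Q(D+\Sigma[e^u])]\big)$$
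*is a contraction of $\mathcal C$, with a constant $q<1$ depending only on $L$. Let $\log\beta_\varepsilon$ be its fixed point, and put $\bar v(\varepsilon)=\tau[V(D+\Sigma[\beta_\varepsilon])]$. Then*
$$\|(I-\mathcal K)^{-1}\|\le C,\qquad|\bar v''|\le C,\qquad\bar v'(0)=\bar R(\Theta).$$

*Proof.* By (2), the function $\delta[Q(\cdot)]$ above takes values in $[0,\delta_*]$, where $\delta_*=4L^3$.

Suppose $\|u-u'\|_\infty\le\rho$. The two matrices $D+\Sigma[e^u]$ and $D+\Sigma[e^{u'}]$ are then within a factor $e^{\rho}$ of each other in the semidefinite order. The same holds for the two matrices $Q$, and hence for the two functions $\delta[Q]$. The function $s\mapsto\log(1+e^s)$ has slope at most $q=\delta_*/(1+\delta_*)$ when $e^s\le\delta_*$. This proves contraction. It also gives
$$\frac1{1+\delta_*}\le\beta_\varepsilon\le1,\qquad \|u-\log\beta_\varepsilon\|_\infty\le\frac{\|u-\mathcal F_\varepsilon(u)\|_\infty}{1-q}. \tag{7}$$

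By (2) and Lemma 1, $\mathcal F$ is smooth in $(\varepsilon,u)$, and its first two derivatives are bounded by $C$ on $\{u\le1\}$. Since $\|\partial_u\mathcal F\|\le q$, the implicit function theorem bounds the first two derivatives of $\varepsilon\mapsto\beta_\varepsilon$. Hence $|\bar v''|\le C$.

At $\varepsilon=0$ and $u=\log\beta$, the operator $\partial_u\mathcal F$ is $\beta^{-1}\mathcal K\beta$. With (7), this bounds $(I-\mathcal K)^{-1}$. Differentiating the fixed-point equation at $\varepsilon=0$ gives
$$\dot\beta=\beta^2\delta\big[\bar Q(\Theta+\Sigma[\dot\beta])\bar Q\big],$$
so $\dot\beta=\eta_\Theta$. Lemma 1 now gives $\bar v'(0)=\tau[\bar B^\top(\Theta+\Sigma[\eta_\Theta])\bar B]=\bar R(\Theta)$. ∎

For a scalar or matrix function $\Phi$, let $\mathcal T_d(\Phi)$ be the Toeplitz matrix with blocks $\int e^{-i(a-b)\omega}\Phi(\omega)$, for $1\le a,b\le d$. Let
$$f_d(\omega)=d^{-1/2}(e^{-ia\omega})_{a=1}^d\otimes I,$$
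where $I$ has the size of $\Phi$.

**Lemma 3 (Moments).** *Assume (G) or (SG). For deterministic real symmetric $U$ of the appropriate size,*
$$\mathbb E\,W^\top UW=\mathcal T_T(\delta[U]),\qquad\mathbb E\,WUW^\top=\Sigma[f_T^*Uf_T].$$
*For deterministic $U$ of the size of $W$, we have $\operatorname{Var}\langle U,W\rangle\le C\|U\|_F^2/n$. Finally, $\mathbb E\|Y\|^p\le C_p$ for every $p\ge1$.*

*Proof.* Both identities follow by inserting $\mathbb E\,w_tw_s^\top=\int e^{i(t-s)\omega}M$.

Next, $\langle U,W\rangle=T^{-1/2}\sum_tc_t^\top x_t$. Each $c_t$ is a sum of at most $k+1$ length-$n$ blocks of $U$, and each block is used once. By Parseval's identity, the variance is at most
$$\frac LT\sum_t\|c_t\|^2\le\frac{L(k+1)}T\|U\|_F^2\le\frac{2L^2}n\|U\|_F^2 .$$

Likewise, for unit vectors $u,y$, the variable $u^\top Yy$ is sub-Gaussian with variance proxy $C/T$. Taking $1/4$-nets of the two spheres gives
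$$\mathbb P(\|Y\|>s)\le2\cdot9^{n+T}e^{-Ts^2/C}.$$
Since $n\le LT$, the moment bounds follow. ∎

**Lemma 4 (Closed equations).** *Assume (G). Evaluate $Q,B,V$ at $H=D+WW^\top$, and put*
$$N=I-W^\top QW,\qquad\beta_1=f_T^*(\mathbb EN)f_T,\qquad H_1=D+\Sigma[\beta_1].$$
*Then $0<\beta_1\le1$ and $\operatorname{Var}\tau[V]\le C/n^2$. Up to errors $O(1/n)$,*
$$\mathbb EQ=Q(H_1),\qquad\mathbb EB=B(H_1),\qquad\mathbb EV=V(H_1),\qquad\mathbb EN=\mathcal T_T(1+\delta[\mathbb EQ])^{-1}.$$

*Proof.* Define
$$\Lambda=\begin{bmatrix}D&P_0&0\\P_0^\top&0&0\\0&0&-I\end{bmatrix},\qquad X=\begin{bmatrix}0&0&W\\0&0&0\\W^\top&0&0\end{bmatrix}.$$
Eliminating the third block and applying Lemma 1 gives, for every $W$,
$$G:=(\Lambda+X)^{-1}=\begin{bmatrix}Q&B&QW\\B^\top&-V&B^\top W\\W^\top Q&W^\top B&-N\end{bmatrix}.$$

We first bound the blocks. Woodbury's identity gives $N=(I+Z^\top(P_1^\top DP_1)^{-1}Z)^{-1}$. Thus $0\prec N\preceq I$ and $0<\beta_1\le1$. Also $QWW^\top Q\preceq QHQ=Q$, and
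$$B^\top DB+B^\top WW^\top B=V\preceq P_0^\top DP_0+YY^\top .$$
Consequently
$$\|G\|\le C(1+\|Y\|^2), \tag{8}$$
so all moments of $\|G\|$ are bounded. Lemma 3 and (2) give
$$\operatorname{Var}\langle U,X\rangle\le\frac Cn\|U\|_F^2,\qquad\|\mathbb EX^2\|\le C. \tag{9}$$
The derivative of $G$ in a direction $\Delta$ is $-G\Delta G$. The Gaussian Poincaré inequality therefore yields
$$\operatorname{Var}\langle U,G\rangle\le\frac Cn\,\mathbb E\|GUG\|_F^2\le\frac Cn\|U\|_F^2 . \tag{10}$$
Taking $U$ to be $1/n$ times the projection onto the middle block gives $\operatorname{Var}\tau[V]\le C/n^2$.

Let $\mathcal S$ be the deterministic linear map $U\mapsto\mathbb E[XUX]$. Gaussian integration by parts gives $\mathbb E[XG]=-\mathbb E[\mathcal S(G)G]$. Since $(\Lambda+X)G=I$,
$$\big(\Lambda-\mathcal S(\mathbb EG)\big)\mathbb EG=I+\mathbb E\big[\mathcal S(G-\mathbb EG)\,G\big]. \tag{11}$$

To bound the last term, fix a unit vector $u$. Coordinate $i$ of $\mathcal S(G)u$ is $\langle U_i,G\rangle$, where $(U_i)_{jl}=\mathbb E[X_{ij}(Xu)_l]$. By (9) and Cauchy–Schwarz, every scalar random variable $\zeta$ satisfies $\|\mathbb E[X\zeta]\|_F^2\le(C/n)\mathbb E\zeta^2$. Hence
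$$\sum_i\|U_i\|_F^2=\sum_l\big\|\mathbb E[X(Xu)_l]\big\|_F^2\le\frac Cn\,\mathbb E\|Xu\|^2\le\frac Cn .$$
Summing (10) over $i$ gives $\mathbb E\|\mathcal S(G-\mathbb EG)u\|^2\le C/n^2$. The matrix $\mathcal S(G-\mathbb EG)$ is symmetric, so Cauchy–Schwarz bounds the norm of the last term in (11) by $C/n$.

Finally, $W$ and $-W$ have the same law, so $\mathbb E[QW]=0$. Lemma 3 then gives
$$\Lambda-\mathcal S(\mathbb EG)=\begin{bmatrix}H_1&P_0&0\\P_0^\top&0&0\\0&0&-\mathcal T_T(1+\delta[\mathbb EQ])\end{bmatrix}.$$
By Lemma 1, its inverse has norm at most $C$. Multiply (11) by this inverse and compare blocks. ∎

**Lemma 5 (Approximate diagonalization).** *Suppose $\|\Phi(\nu)-\Phi(\omega)\|\le C\min(1,\ell|\nu-\omega|)$ for all $\nu,\omega$. Then*
$$\mathcal T_d(\Phi)f_d(\omega)=f_d(\omega)\Phi(\omega)+O\big(\sqrt{\ell/d}\big).$$
*If also $\Phi\succeq I/C$, the same holds with $\mathcal T_d(\Phi)^{-1}$ and $\Phi(\omega)^{-1}$.*

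*Proof.* Apply $\mathcal T_d(\Phi)f_d(\omega)-f_d(\omega)\Phi(\omega)$ to a unit vector $c$. The resulting blocks are Fourier coefficients of
$$\nu\mapsto(\Phi(\nu)-\Phi(\omega))\,c\;d^{-1/2}\sum_{b=1}^de^{ib(\nu-\omega)}.$$
The sum has modulus at most $\pi/|\nu-\omega|$. By Bessel's inequality, the squared norm is at most
$$\frac Cd\int_0^\pi\frac{\min(1,\ell^2s^2)}{s^2}\,ds\le\frac{C\ell}d .$$
For the inverse, use $\mathcal T^{-1}f-f\Phi^{-1}=\mathcal T^{-1}(f\Phi-\mathcal Tf)\Phi^{-1}$. ∎

### 4.3 Proof of Theorem 1

Lemma 2 gives existence, uniqueness and invertibility. Formula (4) follows from $\Sigma=\Sigma[1]$ and $m=1+\eta_\Sigma$. We now prove (i). We may assume that $n$ is large, since all the quantities involved have bounded expectation.

Put $\delta_1=\delta[\mathbb EQ]$. We have $\|e\|^2=k+1$ and $\|e(\omega)-e(\nu)\|\le k\sqrt{k+1}\,|\omega-\nu|$. The trace norm of $M(\omega)-M(\nu)$ is therefore at most $(2k+1)(k+1)nL|\omega-\nu|$. So $\delta_1$ is bounded by $C$ and is $Ck$-Lipschitz.

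Apply Lemma 5 with $\Phi=1+\delta_1$, $d=T$ and $\ell=k$. Since $k/T\le L/n$, Lemma 4 gives
$$\beta_1=\frac1{1+\delta_1}+O(n^{-1/2})=\frac1{1+\delta[Q(D+\Sigma[\beta_1])]}+O(n^{-1/2}).$$
The fractions are at least $1/(1+\delta_*)$, so we may take logarithms. By (7), $\|\beta_1-\beta_\varepsilon\|_\infty\le Cn^{-1/2}$. Hence
$$H_1=D+\Sigma[\beta_\varepsilon]+O(n^{-1/2}).$$

At $\varepsilon=0$, Lemmas 1 and 4 now give $\|\mathbb E\hat B-\bar B\|\le Cn^{-1/2}$, which is the first claim. For $v(\varepsilon)=\tau[V(D+WW^\top)]$, the same lemmas give
$$\mathbb E|v(\varepsilon)-\bar v(\varepsilon)|\le Cn^{-1/2}. \tag{12}$$

Taking $U=\hat B$ in Lemma 1 shows that $v(\varepsilon)\le v(0)+\varepsilon R(\Theta)$ for both signs of $\varepsilon$. Thus, for $\varepsilon>0$,
$$\frac{v(\varepsilon)-v(0)}\varepsilon\le R(\Theta)\le\frac{v(0)-v(-\varepsilon)}\varepsilon .$$
Since $\bar v'(0)=\bar R(\Theta)$ and $|\bar v''|\le C$,
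$$|R(\Theta)-\bar R(\Theta)|\le C\varepsilon+\frac1\varepsilon\sum_{s\in\{0,\pm\varepsilon\}}|v(s)-\bar v(s)| . \tag{13}$$
Take $\varepsilon=\lambda n^{-1/4}/2$ and apply (12). ∎

### 4.4 Proofs of the Corollaries

Since $P_1^\top MP_1=kf_kSf_k^*$, we have
$$\delta[P_1UP_1^\top]=\gamma\,\tau[Sf_k^*Uf_k],\qquad P_1^\top\Sigma[u]P_1=\mathcal T_k(uS). \tag{14}$$

**Proof of Corollary 1.** For $\beta_\infty=\lambda/\kappa$, equation (5) reads
$$1=\beta_\infty+\gamma\,\tau\big[\beta_\infty S(\lambda I+\beta_\infty S)^{-1}\big].$$
The right side has derivative at least one in $\beta_\infty$, and is Lipschitz in $S$ for $\beta_\infty\in[0,1]$. So the solution is unique, lies in $[1/C,1]$, and is even and $C$-Lipschitz in $\omega$. Put
$$m_\infty=\big(1-\gamma\,\tau[S^2(S+\kappa I)^{-2}]\big)^{-1}.$$
By (5), the quantity being inverted is at least $\beta_\infty$. Hence $m_\infty$ is also bounded and $C$-Lipschitz.

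Lemma 5, with $d=k$ and $\ell=1$, gives
$$\mathcal T_k(\lambda I+\beta_\infty S)^{-1}f_k=f_k(\lambda I+\beta_\infty S)^{-1}+O(k^{-1/2}).$$
By (14), $\beta_\infty$ solves (3) up to $O(k^{-1/2})$. So (7) gives $\beta=\beta_\infty+O(k^{-1/2})$.

Applying Lemma 5 also to $m_\infty S$ gives
$$\mathcal Km_\infty=\gamma\beta_\infty^2m_\infty\,\tau\big[S^2(\lambda I+\beta_\infty S)^{-2}\big]+O(k^{-1/2})=m_\infty-1+O(k^{-1/2}).$$
Since $(I-\mathcal K)^{-1}$ is bounded, $m=m_\infty+O(k^{-1/2})$.

In $\bar R=\tau[\bar B^\top\Sigma[m]\bar B]$, we may therefore replace $\beta,m$ by $\beta_\infty,m_\infty$ at cost $O(k^{-1/2})$. The matrix $\lambda I+\Sigma[\beta_\infty]$ is $\lambda$ times the window covariance for the density $I+S/\kappa$. This gives (6). ∎

**Proof of Corollary 2.** Constants here depend on $g$ and $\gamma_0$, but not on $\lambda$, $n$ or $k$. All Toeplitz symbols are scalar. Take $\lambda$ small and put $h=\beta g/\lambda$. By (14), equation (3) becomes
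$$\frac1h=\frac\lambda g+\gamma f_k^*\mathcal T_k(1+h)^{-1}f_k .$$
Evaluating at a maximum and at a minimum of $h$ gives
$$\frac1{h_{\max}}\ge\frac\gamma{1+h_{\max}},\qquad\frac1{h_{\min}}\le\frac\lambda{\min g}+\frac\gamma{1+h_{\min}} .$$
The first inequality gives $h_{\max}\le1/(\gamma-1)$. The second then gives $h_{\min}\ge(1-C\lambda)/(\gamma-1)$. So $h=1/(\gamma-1)+O(\lambda)$. Since $B(H)$ is invariant under scaling of $H$, it follows that $\bar B=P_0+O(\lambda)$.

For $u=mg$, the equation $m=1+\mathcal Km$ becomes
$$\begin{aligned}u&=g+\gamma h^2f_k^*\mathcal T_k(1+h)^{-1}\mathcal T_k(u)\mathcal T_k(1+h)^{-1}f_k\\&=g+\gamma^{-1}f_k^*\mathcal T_k(u)f_k+O(\lambda\|u\|_\infty).\end{aligned}$$
For large $n$, $\gamma$ exceeds one by a fixed margin, so $\|u\|_\infty\le C$ for small $\lambda$. Integrate, using $\int f_k^*\mathcal T_k(u)f_k=\int u$. This gives
$$\bar R=\tau[\bar B^\top\Sigma[m]\bar B]=\int u+O(\lambda)=\frac\gamma{\gamma-1}\int g+O(\lambda).$$

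Appendix B shows that $Z^\top Z\succeq cI$ with probability tending to one, for some $c>0$. On this event,
$$\|\hat A-YZ^+\|\le\lambda c^{-3/2}\|Y\|,\qquad\max(\|\hat A\|,\|YZ^+\|)\le c^{-1/2}\|Y\| .$$
The two risks thus differ by at most $C\lambda(1+\|Y\|^2)$. Apply Theorem 1 at fixed $\lambda$, and then let $\lambda\downarrow0$. ∎

## 5. Example

Let $x_t=ax_{t-1}+\xi_t$, with $0<a<1$ and independent standard Gaussian $\xi_t\in\mathbb R^n$. We estimate the full transition matrix by ordinary least squares, so $k=1$ and $\lambda=0$.

**Corollary 3.** *Suppose $n/T\to\gamma\in(0,1)$. Let $\alpha$ be the smaller root of*
$$a(1+\gamma)\alpha^2-(1+a^2)\alpha+a(1-\gamma)=0 . \tag{15}$$
*Then, in probability, $\tau[\hat A]\to\alpha$ and*
$$\frac1n\|\hat A-aI\|_F^2\to(a-\alpha)^2+\frac{\gamma(1-\alpha^2)^2}{1-\gamma-(1+\gamma)\alpha^2}. \tag{16}$$

*Proof.* Here $S=gI$ with $g=|1-ae^{i\omega}|^{-2}$. First take $\lambda>0$, and put $h=\beta g$ and $y=\lambda+\int h$. Equations (3) and (4) become
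$$\frac1h=\frac1g+\frac\gamma y,\qquad m=1+\frac{\gamma h^2}{gy^2}\,c,\qquad c:=\int mg=\frac{\int g}{1-\gamma\int h^2/y^2}.$$
The scalar $y$ solves $1=\lambda/y+\int g/(y+\gamma g)$. As $\lambda\downarrow0$, it decreases to the unique positive root of the equation with $\lambda=0$, which exists because $\gamma<1$. At that root,
$$\gamma\int\frac{h^2}{y^2}=\int\frac{\gamma g^2}{(y+\gamma g)^2}<\int\frac g{y+\gamma g}=1 .$$
So the deterministic formulas are continuous at $\lambda=0$.

Moreover, $Z$ has the law of $T^{-1/2}\Xi\,\mathcal T_T(g)^{1/2}$, where $\Xi$ is a standard Gaussian $n\times T$ matrix. Its smallest singular value is therefore bounded below with probability tending to one. As in Corollary 2, we may set $\lambda=0$.

Now $1/h=1+a^2+\gamma/y-2a\cos\omega$. This equals $(a/\alpha)|1-\alpha e^{i\omega}|^2$ for a unique $\alpha\in(0,a)$. Hence
$$\bar A=\alpha I,\qquad y=\frac\alpha{a(1-\alpha^2)},\qquad\int\frac{h^2}{y^2}=\frac{1+\alpha^2}{1-\alpha^2}.$$
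Matching the constant terms of $1/h$ gives (15). The quadratic is negative at $a$, so $\alpha$ is its smaller root. Theorem 1 with $\Theta=P_0P_1^\top+P_1P_0^\top$, for which $\eta_\Theta=0$, gives $\tau[\hat A]\to\alpha$.

Finally, $r=g|1-\alpha e^{i\omega}|^2$, so
$$\bar R=1+\frac{(a-\alpha)^2}{1-a^2}+\gamma c(1-\alpha^2).$$
Comparing with the identity $R=1+\|\hat A-aI\|_F^2/\big(n(1-a^2)\big)$ gives (16). ∎

For small $\gamma$, (15) gives $\alpha=a(1-\gamma)+O(\gamma^2)$, which agrees with the classical bias expansion [4]. For larger $\gamma$, the gap from independent pairs $(x_t,x_{t-1})$ is substantial. With independent pairs, least squares is unbiased and its error tends to $(1-a^2)\gamma/(1-\gamma)$. At $a=0.9$ and $\gamma=1/2$, the formulas give:

| Training data | Limit of $\tau[\hat A]$ | Limit of the parameter error |
|---|---|---|
| Independent pairs | 0.90 | 0.19 |
| One trajectory | 0.33 | 1.50 |

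## 6. Conclusion

**Summary.** We determined the risk of ridge autoregression from one trajectory in the proportional regime with many channels. The effective regularization and the overfitting factor of the independent-sample theory both become functions of frequency. This can bias least squares at leading order, and it prevents interpolators from learning a spectrum shared by independent channels.

**Future work.** The error bounds require $n\to\infty$, so they say nothing about a fixed number of channels. Assumption (A1) excludes unit roots and long memory. We have not tried to optimize the rate $n^{-1/4}$.

## Appendix A. Non-Gaussian Innovations

We prove Theorem 1(ii) by interpolating to the Gaussian case, a method developed for general matrix sums in [18].

Write the matrix of Lemma 4 as $X=\sum_i\xi_iX_i$, where $i$ indexes the scalar innovations. Taking $U=X_i$ in (9), and using the second bound there, gives
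$$\|X_i\|\le Cn^{-1/2},\qquad\Big\|\sum_iX_i^2\Big\|\le C . \tag{17}$$
Fix $\varepsilon$, put $\varphi(s)=s^2/(1+s^2)$, and regard $F=\varphi(v(\varepsilon)-\bar v(\varepsilon))$ as a function of the innovations. For independent standard Gaussians $\xi'$, we claim
$$|\mathbb EF(\xi)-\mathbb EF(\xi')|\le Cn^{-1/2}. \tag{18}$$
Since $F$ is bounded and continuous in $X$, it suffices to prove this uniformly over finite partial sums. The bounds (8) and (17), and the moment bounds on $Y$, hold for these sums.

Let $\zeta=\sqrt\theta\,\xi+\sqrt{1-\theta}\,\xi'$. Its coordinates are independent and sub-Gaussian with variance one, so the moment bounds on $Y$ hold for it too. We have
$$\frac d{d\theta}\mathbb EF(\zeta)=\frac12\sum_i\mathbb E\Big[\Big(\frac{\xi_i}{\sqrt\theta}-\frac{\xi_i'}{\sqrt{1-\theta}}\Big)\partial_iF(\zeta)\Big].$$
Expand $\partial_iF$ in $\zeta_i$ about zero. The constant and linear terms contribute nothing, because the first two moments of $\xi_i$ and $\xi'_i$ agree. The remainder is at most $\zeta_i^2\sup_{|s|\le|\zeta_i|}|\partial_i^3F_s|$, where a subscript $s$ means that coordinate $i$ is set to $s$.

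Let $\Pi$ be the embedding of the middle block, so that $v=-\tau[\Pi^\top G\Pi]$. Put $a_i(s)=n^{-1/2}\|X_iG_s\Pi\|_F$. Differentiating the inverse gives
$$|\partial_iv|\le\|G\|a_i,\qquad|\partial_i^2v|\le2\|G\|a_i^2,\qquad|\partial_i^3v|\le6\|G\|^2\|X_i\|a_i^2 .$$
Since $a_i\le\|X_i\|\|G\|$, the chain rule yields
$$|\partial_i^3F_s|\le Cn^{-1/2}(1+\|G_s\|)^4a_i(s)^2 .$$

For any $|s'|\le2$, the identity $G_s=G_{s'}+(s'-s)G_sX_iG_{s'}$ gives
$$a_i(s)\le\big(1+|s-s'|\,\|X_i\|\|G_s\|\big)\,a_i(s').$$
Also, (8) gives $\|G_s\|\le C(1+s^2)(1+\|Y_{s'}\|^2)$. Therefore
$$\sup_{|s|\le|\zeta_i|}|\partial_i^3F_s|\le Cn^{-1/2}(1+|\zeta_i|)^{14}(1+\|Y_{s'}\|)^{12}a_i(s')^2 .$$

Choose $s'$ to be an independent copy of $\zeta_i$ conditioned on $|s'|\le2$. The last two factors are then independent of $(\xi_i,\xi_i')$. The conditioning event has probability at least $3/4$, so their product has expectation at most $\frac43\mathbb E[(1+\|Y\|)^{12}a_i^2]$, evaluated at $\zeta$.

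By (17), $\sum_ia_i^2\le C\|G\|^2$. Summing over $i$ gives
$$\Big|\frac d{d\theta}\mathbb EF(\zeta)\Big|\le Cn^{-1/2}\big(\theta^{-1/2}+(1-\theta)^{-1/2}\big),$$
and integrating proves (18).

By (12), $\mathbb EF(\xi')\to0$. Hence $v(\varepsilon)-\bar v(\varepsilon)\to0$ in probability under (SG). In (13), let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

## Appendix B. The Smallest Singular Value

We use the following form of the spectrum theorem of [17]. Let $X=X_0+\sum_i\xi_iX_i$ be a self-adjoint $d\times d$ matrix with independent standard Gaussians $\xi_i$. Put $\sigma^2=\|\sum_{i\ge1}X_i^2\|$, and let $\rho^2$ be the operator norm of the covariance of the entries of $X$. Define
$$X_{\rm free}=X_0\otimes1+\sum_{i\ge1}X_i\otimes(l_i+l_i^*),$$
where the $l_i$ are the creation operators on the full Fock space, so that $l_i^*l_j=\mathbf 1_{\{i=j\}}$. With probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within
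$$C\big(\sqrt{\rho\sigma}\,(\log d)^{3/4}+\rho t\big) \tag{19}$$
of the spectrum of $X_{\rm free}$, for a universal constant $C$.

In the setting of Corollary 2, write $\tilde Z=Z\,\mathcal T_T(g)^{-1/2}$ as a finite Gaussian sum $\sum_i\xi_iZ_i$. Lemmas 3 and 5 give
$$\sum_iZ_i^\top Z_i=\gamma I,\qquad\sum_iZ_iZ_i^\top=P_1^\top\Sigma\big[f_T^*\mathcal T_T(g)^{-1}f_T\big]P_1=I+o(1).$$
So $\sum_iZ_i\otimes l_i$ is $\sqrt\gamma$ times an isometry, while $\sum_iZ_i\otimes l_i^*$ has norm $1+o(1)$. Their sum $\tilde Z_{\rm free}$ is bounded, and it is bounded below by $\sqrt{\gamma_0}-1-o(1)$.

Put $s_0=(\sqrt{\gamma_0}-1)^2/2$. For $s\in[0,s_0]$, define
$$X(s)=\begin{bmatrix}sI&\tilde Z^\top\\\tilde Z&I\end{bmatrix}.$$
For large $n$, the Schur complement $sI-\tilde Z_{\rm free}^*\tilde Z_{\rm free}$ is at most $-(s_0/2)I$. Thus the spectrum of $X(s)_{\rm free}$ avoids an interval $(-c_0,c_0)$, with $c_0>0$ independent of $s$ and $n$.

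Here $\sigma\le C$, $\rho\le Cn^{-1/2}$ and $d\le CT$. With $t=n^{1/4}$, the quantity (19) tends to zero, because $n/\log^3T\to\infty$. Apply the theorem at each point of a finite $c_0/4$-net of $[0,s_0]$. Since $X(s)$ is 1-Lipschitz in $s$, all the matrices $X(s)$ are invertible with probability tending to one.

On that event, $\tilde Z^\top\tilde Z$ has no eigenvalue in $[0,s_0]$. Therefore $Z^\top Z\succeq s_0(\min g)\,I$. ∎
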